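# A convergence criterion for the adaptive Frank–Wolfe algorithm on nonsmooth convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which convex functions, smooth or not, are minimized by the Frank–Wolfe algorithm that halves and doubles an estimate $L_k$ of the Lipschitz constant of the gradient. The algorithm converges for all compact convex feasible sets and all initial data if and only if the level sets of the objective have no corners. Differentiability is not required. Every corner traps the algorithm on a suitably placed polytope, for a relatively open set of starting points. Doubling is the exact threshold: the criterion holds for every multiplier in $(1,2]$ and fails for every larger one. If the level sets satisfy a curvature bound with constant $\Lambda$, the factor $\max_j L_j$ in the known $O(1/k)$ estimate can be replaced by $\Lambda\log^2(2+\max_j L_j/\Lambda)$, up to a constant and a geometrically decaying term. At least one logarithm is necessary. A linear rate follows under gradient dominance. The results are applied to the Fermat–Torricelli–Steiner and smallest enclosing ball problems.

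## Introduction

The conditional gradient method goes back to Frank and Wolfe [2]. It accesses the feasible set only through linear minimization, and on smooth convex problems its error is $O(1/k)$. A survey is given in [3]. On nonsmooth problems it can fail [4, Example 1]. The convergence theorems known to us for the unmodified method on convex problems assume differentiability, for example a uniformly continuous [5] or Hölder continuous [6, 7] gradient. Methods designed for nonsmooth objectives change the subproblem or smooth the function [8–10].

Our starting point is the paper of Aivazian, Stonyakin, Pasechnyuk, Alkousa and Raigorodskii [1]. Following [11, 12], they select a parameter $L_k$ by halving and doubling. For a feasible set of diameter $D$ they obtain the estimate
$$f(x_N)-f^*\le \frac{2D^2\max_{j<N}L_j}{N+2}.\tag{1}$$
Smoothness is not used in (1), so they propose running the algorithm on nonsmooth problems too. In their experiments it succeeds on the Fermat–Torricelli–Steiner problem and stalls on the smallest enclosing ball problem. Estimate (1) does not predict either outcome, because $L_j$ may grow without bound. We therefore ask: *for exactly which convex functions is this algorithm guaranteed to work?*

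The answer depends only on the shape of the level sets. The function may have kinks of any sharpness along its level sets, but the level sets themselves must have no corners. We also prove a quantitative version, in which $L_j$ enters only through a logarithm.

Convergence of descent methods to a non-optimal kink has long been known from examples, such as Wolfe's [13]. Asl and Overton [14] proved it for the gradient method with inexact line search on a family of piecewise linear functions. Like them, we compare the decrease of $f$ with that of a linear functional, but we do so at an arbitrary corner of an arbitrary convex function. Tangent balls of sublevel sets are used by Scheinberg and Xiong [15] in comparison-based optimization. Our curvature condition takes as a hypothesis an inequality that they derive for smooth functions [15, Lemma 2.10].

The paper has three sections. The first states the problem and the algorithm. The second proves the criterion and the rates. The third treats the two nonsmooth problems of [1] and gives examples on the sharpness of the results.

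## 1. General scheme of the adaptive Frank–Wolfe algorithm

We consider the problem
$$\min_{x\in Q}f(x),$$
where $f:\mathbb R^n\to\mathbb R$ is convex and $Q$ is a compact convex set of Euclidean diameter $D$. Let $x^*$ be a solution and $f^*=f(x^*)$. We write $g(x)$ for the subgradient of least norm.

We use the following standard facts [16, §§23–24]. The map $\partial f$ is monotone, locally bounded and upper semicontinuous, and $f'(x;d)=\max_{p\in\partial f(x)}\langle p,d\rangle$. In particular, $f'(x;-g(x))=-\|g(x)\|^2$.

### 1.1. The adaptive method

**Algorithm 1.** Given $x_0\in Q$, $L_{-1}>0$ and $\beta>1$, repeat for $k=0,1,\dots$

1. Put $g_k=g(x_k)$. Choose $s_k\in\arg\min_{s\in Q}\langle g_k,s\rangle$. Put $d_k=s_k-x_k$ and $G_k=-\langle g_k,d_k\rangle$. Stop if $G_k=0$.
2. Put $L_k=L_{k-1}/2$.
3. Put $\alpha_k=\min\{1,\ G_k/(L_k\|d_k\|^2)\}$.
4. If $f(x_k+\alpha_kd_k)>f(x_k)-\alpha_kG_k+\frac{L_k}{2}\alpha_k^2\|d_k\|^2$, replace $L_k$ by $\beta L_k$ and return to step 3.
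5. Put $x_{k+1}=x_k+\alpha_kd_k$.

For $\beta=2$ this is Algorithm 2 of [1], with its two tests written as one. Put
$$h_k=f(x_k)-f^*,\qquad \Delta_k=h_k-h_{k+1}.$$
By convexity, $h_k\le G_k\le\|g_k\|D$. Since $L_k\alpha_k\|d_k\|^2\le G_k$, every accepted step satisfies
$$\Delta_k\ge\tfrac12\alpha_kG_k.\tag{2}$$

We call $k$ a *backtracking iteration* if at least one trial is rejected in step 4. If $k$ is such an iteration and $\beta\alpha_k<1$, then the last rejected point is $y_k=x_k+\beta\alpha_kd_k\in Q$, and
$$f(y_k)>f(x_k)-\tfrac12\beta\alpha_kG_k.\tag{3}$$

### 1.2. Corners of the objective

**Definition 1.** A point $z$ is a *corner* of $f$ if $0\notin\partial f(z)$ and $\partial f(z)$ contains two linearly independent vectors.

Geometrically, $z$ is not a global minimizer, and the set $\{f\le f(z)\}$ has more than one supporting hyperplane at $z$. If $z$ is neither a corner nor a global minimizer, then
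$$\partial f(z)=\{\mu\nu:\ m\le\mu\le M\},\qquad \|\nu\|=1,\quad 0<m\le M.\tag{4}$$
The ratio $M/m$ can be arbitrarily large. For example, $\|x\|^2+C\max\{\|x\|^2-1,0\}$ has no corners for any $C>0$.

## 2. Theoretical analysis of the adaptive algorithm

### 2.1. The case of an arbitrary convex objective

We first show that the algorithm can fail only at a corner.

**Theorem 1.** *Let $1<\beta\le2$. If $x_k$ is not a corner, iteration $k$ of Algorithm 1 ends after finitely many trials. If the algorithm generates an infinite sequence and $f(x_k)\not\to f^*$, then $x_k$ converges to a corner of $f$.*

*Proof.* Suppose that $x_k$ is not a corner and $G_k>0$. Then (4) holds at $x_k$, with $g_k=m\nu$ and $\langle\nu,d_k\rangle<0$. Hence $f'(x_k;d_k)=-G_k$. For a trial step $\alpha<1$, the acceptance test is $f(x_k+\alpha d_k)\le f(x_k)-\alpha G_k/2$. It holds for all small $\alpha$, which proves the first claim.

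Now suppose that $h_k\downarrow h_\infty>0$. By (2) and $G_k\ge h_\infty$, we have $\sum_k\alpha_k<\infty$. Thus $x_k$ converges to a point $z$, which is not a global minimizer. For large $k$ we have $\alpha_k\ge h_\infty/(L_kD^2)$, so $L_k\to\infty$. There are therefore infinitely many backtracking iterations.

Assume that $z$ is not a corner, so that (4) holds at $z$. By upper semicontinuity, $g_k=\mu_k\nu+o(1)$ with $\mu_k\in[m,M]$. Put $b_k=-\langle\nu,d_k\rangle$. Since $G_k=\mu_kb_k+o(1)$, we have $b_k\ge b:=h_\infty/(2M)$ for large $k$. Consequently,
$$\langle\nu,x_k-z\rangle=\sum_{j\ge k}\alpha_jb_j\ge b\sum_{j\ge k}\alpha_j\ge\frac bD\|x_k-z\|,$$
and the left side is positive. Monotonicity gives $\langle g_k-M\nu,x_k-z\rangle\ge0$, so
$$(M-\mu_k)\langle\nu,x_k-z\rangle\le o(\|x_k-z\|).$$
The last two displays imply that $g_k\to M\nu$.

Let $k\to\infty$ along backtracking iterations. Then $y_k\to z$, and the subgradient inequalities at $x_{k+1}$ and $y_k$ give
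$$f(x_k)-f(x_{k+1})\ge-\alpha_k\langle g_{k+1},d_k\rangle=\alpha_k\bigl(Mb_k+o(1)\bigr),$$
$$f(x_{k+1})-f(y_k)\ge-(\beta-1)\alpha_k\langle g(y_k),d_k\rangle\ge(\beta-1)\alpha_k\bigl(mb_k+o(1)\bigr).$$
By (3), the sum of the left sides is less than $\frac\beta2\alpha_k(Mb_k+o(1))$. Dividing by $\alpha_kb_k$ and passing to the limit, we obtain
$$M+(\beta-1)m\le\tfrac\beta2M.$$
This is impossible when $1<\beta\le2$ and $m>0$. ∎

Conversely, every corner is a trap. This holds for all step rules with sufficient decrease, including Armijo's, and for every choice of subgradients.

**Theorem 2.** *Let $z$ be a corner of $f$, let $2\le j\le\dim\operatorname{span}\partial f(z)$, and let $\gamma\in(0,1)$. Let $P$ be any $j$-dimensional polytope. Then there are a congruent copy $Q\subset\mathbb R^n$ of $P$ and a nonempty relatively open set $U\subset Q$ such that*
$$f(x)>f(z)>f^*\qquad\text{for all }x\in U,$$
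*and $U$ is invariant in the following sense. Suppose that $x\in U$, $p\in\partial f(x)$, and $s$ is a vertex minimizing $\langle p,\cdot\rangle$ over $Q$. If $x^+=x+\alpha(s-x)$, where $\alpha\in[0,1]$, satisfies*
$$f(x^+)\le f(x)-\gamma\alpha\langle p,x-s\rangle,$$
*then $x^+\in U$. The set $U$ can be chosen inside any prescribed neighbourhood of $z$.*

*Proof.* We may assume that $z=0$ and $f(0)=0$.

*Construction.* Choose linearly independent $p_1=g(0),p_2,\dots,p_j\in\partial f(0)$, and let $V$ be their span. Let $\nu$ be the unit vector in the direction of $\sum_i p_i$, and put $a(x)=\langle\nu,x\rangle$.

If $x\in V\setminus\{0\}$ and $a(x)\ge0$, then $\max_i\langle p_i,x\rangle>0$. Otherwise all these products would vanish, forcing $x=0$. Since $f(x)\ge\max_i\langle p_i,x\rangle$, compactness of the unit sphere gives $c>0$ such that
$$f(x)\ge c\|x\|\qquad\text{for }x\in V,\ a(x)\ge0.\tag{5}$$
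Let $M$ bound the norms of all subgradients on the ball of radius $\operatorname{diam}P$ about $0$. Then $c\le M$.

Take a point $o$ in the relative interior of a facet of $P$. Choose $\rho>0$ so that $P$ contains the half-ball of radius $2\rho$ centred at $o$ and based on this facet. All vertices are then at distance at least $2\rho$ from $o$. Fix any
$$0<\delta\le\frac{\gamma\rho c}{48M}.$$
Place $P$ in $V$ so that $o=-\delta\nu$, the facet lies in $\{a=-\delta\}$, and the polytope lies in $\{a\ge-\delta\}$. Call the result $Q$.

The origin is in the relative interior of $Q$, and $-g(0)\in V$ is a descent direction there. Hence $f^*<0$. Define
$$U=\bigl\{x\in Q:\ 0<f(x)<\min\{4Ma(x),\,c\delta\}\bigr\}.$$
This set is relatively open and contains $t\nu$ for small $t>0$. On $U$ we have $a(x)>0$ and, by (5), $\|x\|<\delta$.

*Invariance.* Let $x\in U$ and $d=s-x$. Then $\|d\|\ge2\rho-2\delta\ge\rho$ and $a(d)\ge-2\delta$. Put $t=3f(x)/(c\|d\|)$. We have
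$$2\delta t\le\frac{24\delta M}{c\rho}\,a(x)\le\frac{a(x)}2.$$
Hence (5) applies at $x+td$ and gives
$$f(x+td)\ge c\bigl(t\|d\|-\|x\|\bigr)\ge2f(x)>f(x).$$
Since $f(x^+)\le f(x)$, convexity forces $\alpha<t$. Therefore $a(x^+)\ge a(x)/2>0$ and $0<f(x^+)<c\delta$.

It remains to show that $f(x^+)<4Ma(x^+)$. If $f(x)<2Ma(x)$, this follows from $a(x^+)\ge a(x)/2$.

Suppose that $f(x)\ge2Ma(x)$. Let $p_\perp$ be the projection of $p$ onto $V\cap\nu^\perp$. From
$$f(x)\le\langle p,x\rangle\le Ma(x)+\|p_\perp\|\,\|x\|$$
and (5) we obtain $\|p_\perp\|\ge c/2$. The point $w=-\delta\nu-\rho p_\perp/\|p_\perp\|$ belongs to $Q$, so
$$\langle p,x-s\rangle\ge\langle p,x-w\rangle\ge\rho c/2-M\delta\ge\rho c/4.$$
Thus
$$4Ma(x^+)-f(x^+)\ge4Ma(x)-f(x)+\alpha\bigl(\gamma\rho c/4-8M\delta\bigr)>0.\qquad∎$$

We can now state the main result. We say that the algorithm *succeeds* if all its iterations end and either it stops at a solution or $f(x_k)\to f^*$.

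**Theorem 3.** *Let $n\ge2$ and $1<\beta\le2$. For a convex function $f:\mathbb R^n\to\mathbb R$, the following are equivalent:*

*(i) $f$ has no corners;*

*(ii) Algorithm 1 succeeds for every compact convex $Q$, every $x_0\in Q$, every $L_{-1}>0$ and every choice of the minimizers $s_k$;*

*(iii) Algorithm 1 succeeds for every two-dimensional unit square $Q\subset\mathbb R^n$, every $x_0\in Q$ and $L_{-1}=1$, when the $s_k$ are vertices.*

*Proof.* Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. If $f$ has a corner, apply Theorem 2 with $j=2$, $\gamma=1/2$ and the unit square. By (2), a run started in $U$ never leaves $U$, so (iii) fails. ∎

**Remark 1.** For a fixed problem, Theorem 1 only needs the set $\{x\in Q: f(x)\le f(x_0)\}$ to be free of corners. The restriction $\beta\le2$ cannot be relaxed, as example 3 of Section 3 shows.

### 2.2. The case of level sets with bounded curvature

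For an $L$-smooth function, the quadratic model bounds $f$ from above. To obtain a rate, we only ask the model to predict correctly that $f$ does not increase.

**Definition 2.** The function $f$ is *$\Lambda$-level-smooth on $Q$*, where $\Lambda>0$, if for all $x\in Q$ and $y\in\mathbb R^n$
$$\langle g(x),y-x\rangle+\frac\Lambda2\|y-x\|^2\le0\quad\Longrightarrow\quad f(y)\le f(x).$$

Equivalently, the ball $B_x$ with centre $x-g(x)/\Lambda$ and radius $\|g(x)\|/\Lambda$ lies in $\{f\le f(x)\}$. Such a function has no corners in $Q$.

An $L$-smooth function on $\mathbb R^n$ is $L$-level-smooth. More generally, let $F$ be convex and $L$-smooth, and let $\chi$ be convex and increasing. Then $\chi\circ F$ is level-smooth with $\Lambda=L\sup_Q\chi'_-(F)$, however sharp the kinks of $\chi$ are. Example 5 of Section 3 shows that the class is larger than these compositions.

We need two auxiliary results. The first uses an auxiliary point, as in the usual proof of cocoercivity.

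**Lemma 1.** *Let $f$ be $\Lambda$-level-smooth on $Q$. Let $y\in Q$, $q=g(y)$, $x\in\mathbb R^n$ and $p\in\partial f(x)$. Then*
$$\|p\|\|q\|-\langle p,q\rangle\le\Lambda\bigl(f(y)-f(x)-\langle p,y-x\rangle\bigr).\tag{6}$$
*If $f(x)>f(y)$, then also*
$$\|q\|\le\|p\|\Bigl(1+\frac{\Lambda\|x-y\|^2}{2(f(x)-f(y))}\Bigr).\tag{7}$$

*Proof.* For $w\in B_y$ we have $f(y)\ge f(w)\ge f(x)+\langle p,w-x\rangle$. Maximizing over $w\in B_y$ gives (6).

For (7), assume that $q\ne0$. Put $\Delta=f(x)-f(y)$, $R=\|q\|/\Lambda$ and $t=\|x-y+q/\Lambda\|$. Since $x\notin B_y$, we have $t>R$. The point $w\in B_y$ nearest to $x$ satisfies
$$\|x-w\|=t-R\le\frac{t^2-R^2}{2R}=\frac{\frac\Lambda2\|x-y\|^2+\langle q,x-y\rangle}{\|q\|}\le\frac{\frac\Lambda2\|x-y\|^2+\Delta}{\|q\|}.$$
Combining this with $\Delta\le f(x)-f(w)\le\|p\|\|x-w\|$ gives (7). ∎

The second lemma says that a rejection at a large value of $L_k$ is always caused by a drop in the norm of the subgradient.

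**Lemma 2.** *Let $f$ be $\Lambda$-level-smooth on $Q$, and let $\beta=2$. If $k$ is a backtracking iteration with $\alpha_k<1/2$ and $L_k\ge24\Lambda$, then $\|g(y_k)\|\le\frac34\|g_k\|$.*

*Proof.* Put $p=g_k$, $q=g(y_k)$, $K=\|q\|/\|p\|$ and $A=\alpha_kG_k$. Write $f(y_k)-f(x_k)=\eta A$. By (3), $\eta>-1$. Also,
$$\langle p,y_k-x_k\rangle=-2A,\qquad \|y_k-x_k\|^2=4A/L_k.$$
Inequality (6) and convexity give, respectively,
$$\|q-Kp\|^2=2K\bigl(\|p\|\|q\|-\langle p,q\rangle\bigr)\le2K\Lambda(\eta+2)A,$$
$$\langle q-Kp,y_k-x_k\rangle\ge(\eta+2K)A.$$

Suppose that $K>3/4$. Then $\eta+2K>0$, and the Cauchy–Schwarz inequality yields
$$(\eta+2K)^2\le8K(\eta+2)\Lambda/L_k\le K(\eta+2)/3.$$
On the other hand, $\eta+2K>2K/3$ and $\eta+2K>(\eta+2)/2$. Multiplying these two inequalities gives a contradiction. ∎

**Theorem 4.** *Let $f$ be convex and $\Lambda$-level-smooth on $Q$, and let $\beta=2$. After $N$ iterations of Algorithm 1, put*
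$$\bar L=\max_{k<N}L_k,\qquad \ell=\log_2(2+\bar L/\Lambda),\qquad J=\Bigl\lfloor\frac N{\lceil3\ell^2\rceil}\Bigr\rfloor.$$
*If $J\ge1$, then*
$$f(x_N)-f^*\le\max\Bigl\{\frac{112\,\Lambda D^2}{J},\ \|g_0\|D\Bigl(\frac34\Bigr)^{J/4}\Bigr\}.\tag{8}$$

*Proof.* We may assume that $h_N>0$. Put $u_k=\Lambda D^2/h_k$. Since $G_k\ge h_k\ge h_{k+1}$,
$$u_{k+1}-u_k\ge\frac{\Lambda D^2\Delta_k}{G_k^2}.\tag{9}$$
By (2), $\|x_{k+1}-x_k\|\le2D\Delta_k/G_k$. Thus (7) and (9) give
$$\|g_{k+1}\|\le\|g_k\|\bigl(1+2(u_{k+1}-u_k)\bigr).$$
It follows that
$$\Phi_k=\bigl(\|g_k\|e^{-2u_k}\bigr)\cdot h_k\cdot e^{-14u_k}$$
is a product of three positive nonincreasing factors.

We claim that if $0\le a<b\le N$ and $\Phi_b>\frac34\Phi_a$, then $b-a<3\ell^2$. Fix such $a$ and $b$.

*Step 1: the steps are short and the $L_k$ are large.* Each factor of $\Phi$ keeps more than $3/4$ of its value. Hence
$$h_b>\tfrac34h_a,\qquad u_b-u_a<\tfrac1{14}\ln\tfrac43<\tfrac1{48}.$$
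For $a\le k<b$, we have $\alpha_kh_k/2\le\Delta_k<h_k/4$, so $\alpha_k<1/2$. Then (2) gives
$$\Delta_k\ge\frac{G_k^2}{2L_kD^2}.\tag{10}$$
By (9) and (10), $\Lambda/L_k\le2(u_{k+1}-u_k)<1/24$.

*Step 2: each backtracking iteration makes a quarter of the remaining progress.* Put $W_k=f(x_k)-f(x_b)$. Let $k\in[a,b)$ be a backtracking iteration, and suppose that $W_k\ge2\alpha_kG_k$. By (3),
$$f(y_k)-f(x_b)>W_k/2.$$
Since $\|y_k-x_{k+1}\|=\alpha_k\|d_k\|$, inequalities (2), Cauchy–Schwarz and (9) give
$$\|y_k-x_b\|^2\le\Bigl(2D\sum_{i=k}^{b-1}\frac{\Delta_i}{G_i}\Bigr)^2\le4D^2W_k\sum_{i=k}^{b-1}\frac{\Delta_i}{G_i^2}\le\frac{4W_k(u_b-u_k)}\Lambda.$$
Apply (7) with $x=y_k$ and $y=x_b$, and then apply Lemma 2. We obtain
$$\|g_b\|\le\|g(y_k)\|\bigl(1+4(u_b-u_k)\bigr)\le\tfrac34\|g_k\|e^{4(u_b-u_k)}.$$
This implies $\Phi_b\le\frac34\Phi_k\le\frac34\Phi_a$, a contradiction. Therefore $W_k<2\alpha_kG_k\le4\Delta_k$, that is,
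$$W_{k+1}<\tfrac34W_k.$$

*Step 3: counting.* By Step 1 and (10),
$$W_a=\frac{h_ah_b(u_b-u_a)}{\Lambda D^2}<\frac{h_b^2}{36\Lambda D^2},\qquad W_{b-1}=\Delta_{b-1}\ge\frac{h_b^2}{2\bar LD^2}.$$
Hence
$$W_a/W_{b-1}<\bar L/(18\Lambda).\tag{11}$$
By Step 2, fewer than $\log_{4/3}(\bar L/(18\Lambda))$ of the iterations $a,\dots,b-2$ are backtracking iterations.

Cut the list $a,\dots,b-1$ before each backtracking iteration. The number of pieces is less than $2+\log_{4/3}(\bar L/(18\Lambda))<3\ell$. Inside a piece, $L_k$ is halved at each iteration after the first, and it stays in $(24\Lambda,\bar L]$. Each piece therefore has fewer than $\ell$ elements. This proves the claim.

Applying the claim to $J$ consecutive blocks of length $\lceil3\ell^2\rceil$, we obtain
$$\Phi_N\le(3/4)^J\Phi_0.\tag{12}$$
Now $\Phi_0\le\|g_0\|^2D$ and $\|g_N\|\ge h_N/D$, so
$$\Bigl(\frac{h_N}{\|g_0\|D}\Bigr)^2e^{-16\Lambda D^2/h_N}\le\Bigl(\frac34\Bigr)^J.$$
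One of the two factors on the left is at most $(3/4)^{J/2}$. Since $32/\ln(4/3)<112$, this gives (8). ∎

**Remark 2.** Like (1), estimate (8) uses the parameters observed during the run. It requires
$$N=O\Bigl(\log^2\bigl(2+\bar L/\Lambda\bigr)\Bigl(1+\frac{\Lambda D^2}\varepsilon+\ln\frac{\|g_0\|D}\varepsilon\Bigr)\Bigr)$$
iterations for accuracy $\varepsilon\le\|g_0\|D$, whereas (1) requires $O(\bar LD^2/\varepsilon)$. If $f$ is also $L$-smooth, then $\bar L\le\max\{2L,L_{-1}\}$. In that case (8) is an a priori bound in which $L$ appears only under a logarithm.

The factor $\ell^2$ comes from the search for $L_k$. With exact line search it disappears, and the leading term is the classical one with $\Lambda$ in place of $L$.

**Theorem 5.** *Let $f$ be convex and $\Lambda$-level-smooth on $Q$. Replace steps 2–4 of Algorithm 1 by $\alpha_k\in\arg\min_{\alpha\in[0,1]}f(x_k+\alpha d_k)$. If $f(x_N)-f^*\ge\varepsilon>0$, then*
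$$N\le\frac{2\Lambda D^2}\varepsilon+3\ln\frac{\|g_0\|D}\varepsilon.$$

*Proof.* Fix $k<N$, and put $K=\|g_{k+1}\|/\|g_k\|$ and $\omega=-\langle g_{k+1},d_k\rangle/G_k$. As in Theorem 1, $d_k$ is a descent direction, so $\alpha_k>0$.

By (4), all subgradients at $x_{k+1}$ are positive multiples of $g_{k+1}$. Optimality of $\alpha_k$ therefore gives $\omega\ge0$, with $\omega=0$ if $\alpha_k<1$. By convexity, $\Delta_k\ge\alpha_k\omega G_k=\omega G_k$. Hence
$$\omega\le\Delta_k/h_k\le\ln(h_k/h_{k+1}).$$
Inequality (6), with $y=x_k$ and $x=x_{k+1}$, gives $\|g_{k+1}-Kg_k\|^2\le2K\Lambda\Delta_k$. Taking the scalar product with $d_k$, we obtain
$$(K-\omega)^2G_k^2\le2K\Lambda D^2\Delta_k.$$
Since $(K-\omega)^2\ge K(K-2\omega)$, inequality (9) yields
$$1+\ln K\le K\le2(u_{k+1}-u_k)+2\ln(h_k/h_{k+1}).$$
Sum over $k<N$, and use $\|g_N\|\ge\varepsilon/D$ and $h_0\le\|g_0\|D$. ∎

The order $\Lambda D^2/\varepsilon$ cannot be improved in high dimension, since it is already necessary for smooth functions on the simplex [17].

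### 2.3. The case of a gradient dominated objective

Under the assumptions used for the linear rate in [1], the dependence on $\bar L$ is again only polylogarithmic.

**Theorem 6.** *In the setting of Theorem 4, suppose that $f(x)-f^*\le c^2\|g(x)\|^2$ on $Q$, and that $Q$ contains the ball of radius $r>0$ about $x^*$. Put $\kappa=\Lambda c^2D^2/r^2$. Then*
$$f(x_N)-f^*\le\|g_0\|D\,(3/4)^{J/(2+16\kappa)}.$$

*Proof.* Assume that $h_N>0$. We have $G_k\ge\langle g_k,x_k-x^*\rangle+r\|g_k\|\ge r\|g_k\|$, so $G_k^2\ge r^2h_k/c^2$.

Repeat the proof of Theorem 4 with $u_k=\kappa\ln(h_0/h_k)$. Up to (12), the formula for $u_k$ was used only to establish (9) and (11). Inequality (9) holds because $u_{k+1}-u_k\ge\kappa\Delta_k/h_k$. Inequality (11) holds because
$$W_a\le h_a\ln\frac{h_a}{h_b}<\frac{h_b}{36\kappa},\qquad W_{b-1}\ge\frac{\Lambda h_b}{2\kappa\bar L}.$$
Thus (12) gives $\|g_N\|(h_N/h_0)^{1+16\kappa}\le(3/4)^J\|g_0\|$. It remains to use $\|g_N\|\ge h_N/D$ and $h_0\le\|g_0\|D$. ∎

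## 3. Examples

All statements in this section concern exact arithmetic. We take $\beta=2$ except in example 3.

**1) The Fermat–Torricelli–Steiner problem.** Let $n\ge2$ and
$$f(x)=\sum_{i=1}^I\|x-A_i\|.$$
The subdifferential at $A_i$ is an $n$-dimensional ball, and $f$ is differentiable away from these points. The corners are therefore exactly the points $A_i$ that are not global minimizers. By Theorem 1, the algorithm succeeds on any $Q$ as soon as $f(x_k)<f(A_i)$ for all $A_i\in Q$.

Without such a condition it can fail. Suppose that three of the points are distinct. They cannot all be global minimizers, since each summand would then be affine on their convex hull. So $f$ has a corner $z$, and Theorem 2 applies with $j=n$. Choose $U$ so close to $z$ that its closure contains no other $A_i$, and apply Theorem 1.

We obtain the following conclusion. *Let $Q$ be any full-dimensional polytope, for instance an $\ell_1$- or $\ell_\infty$-ball, and let the $s_k$ be vertices. After a suitable rigid motion of the points $A_i$, there is an open set of starting points from which, for every $L_{-1}$, the iterates converge to a non-optimal $A_i$.*

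The function is differentiable at every iterate of these runs. By contrast, for non-collinear points Weiszfeld's method converges to the unconstrained solution whenever no iterate coincides with some $A_i$ [18].

**2) The smallest enclosing ball problem.** Let
$$f(x)=\max_{1\le i\le I}\|x-A_i\|^2,$$
where $A_1,\dots,A_I\in Q$ are distinct. In this example only, let $g_k=2(x_k-A_i)$ for an index $i$ attaining the maximum. Here failure does not require $Q$ to be a polytope.

Since $A_i\in Q$, we have $G_k\ge2f(x_k)$. By (2), $f(x_{k+1})\le(1-\alpha_k)f(x_k)$. Hence $\lambda_k=\prod_{j<k}(1-\alpha_j)\ge f^*/f(x_0)$. As $x_k\in\lambda_kx_0+(1-\lambda_k)Q$,
$$\|x_k-x_0\|\le D\bigl(1-f^*/f(x_0)\bigr)\qquad\text{for all }k.\tag{13}$$

Suppose that $2\le I\le n$ and $x^*\in\operatorname{int}Q$. The unique minimizer $x^*$ lies in the convex hull of the $A_i$. For a unit vector $v$ orthogonal to their affine hull, $f(x^*+tv)=f^*+t^2$. For $x_0=x^*+tv$ with small $t>0$, the right side of (13) is at most $Dt^2/f^*<t=\|x_0-x^*\|$. The strict inequality persists for nearby $x_0$.

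Thus the algorithm fails from an open set of starting points on every such $Q$, including Euclidean balls. Stalling of the kind reported in [1] is not merely an effect of rounding.

**3) No multiplier greater than 2 is admissible.** Let $f(x)=\max\{x,mx\}$ on $Q=[-R,R]$, with $0<m<1/2$. This function has no corners. At a point $x>0$, a trial with $t=1/L<R$ moves to $x-t$. It is accepted exactly when $f(x-t)\le x-t/2$, that is, when
$$t\le\tau x,\qquad \tau=\frac{2(1-m)}{1-2m}.$$

Given $\beta>2$, choose a positive integer $j$ such that $q=2\beta^{-j}$ satisfies $\beta(1-q)>2$. Then choose $m$ so small that $\tau<\beta(1-q)$. Take $R=\beta^j$, $x_0=1$ and $L_{-1}=q/(1-q)$.

Suppose that $x_k=q^k$ and $1/L_{k-1}=(1-q)q^{k-1}$. The successive trial lengths are $\beta^{j-i}(1-q)x_k$ for $i=0,1,\dots$ Those with $i<j$ exceed $\tau x_k$ and are rejected. The one with $i=j$ is accepted. By induction, $x_k=q^k$ for all $k$, so $f(x_k)\to0>f^*=-mR$.

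Extending $f$ as a function of the first coordinate, with $Q$ a segment on the first axis, gives the same example in any dimension.

**4) A logarithm of $\bar L$ is necessary.** Take the preceding function with $m=1/4$, so that $\tau=3$. It is $\Lambda$-level-smooth for every $\Lambda>0$. Let $Q=[-1,1]$, $L_{-1}=4$ and $x_0=2^{-j}$, where $j\ge3$.

The first iteration gives $L_0=2^{j-1}$ and $x_1=-2^{-j}$. From then on $f$ is linear along the run and no trial is rejected, so $\bar L=2^{j-1}$. Step $k\ge1$ has length at most $1/(4L_k)=2^{k-1-j}$. Hence $x_N\ge-2^{N-1-j}$, and
$$f(x_N)-f^*\ge\tfrac18\qquad\text{for all }N\le1+\log_2\bar L.$$
Even with $f$, $Q$ and $L_{-1}$ fixed, no rate in terms of $N$ alone holds uniformly over starting points.

**5) A level-smooth function that is not a rescaled smooth function.** For $x=(\xi_1,\xi_2)\in\mathbb R^2$, put $\psi(x)=\|x\|+\xi_1/2$ and
$$F_1=\|x\|^2-(1-\xi_1/2)^2,\qquad F_2=\psi^2-1,\qquad f=F_1+\max\{F_2,0\}.$$
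The function $F_1$ is a convex quadratic. The function $\psi^2$ is convex, positively homogeneous of degree two and $C^2$ off the origin. So both $F_1$ and $F_2$ are convex with Lipschitz gradients.

Both have the sign of $\psi-1$. Thus $\{f\le v\}$ equals $\{F_1\le v\}$ for $v\le0$, and equals $\{F_1+F_2\le v\}$ for $v>0$. On the ellipse $\psi=1$ we have $\nabla F_1=(2-\xi_1)\nabla\psi$ and $\nabla F_2=2\nabla\psi$, so $g=\nabla F_1$ there. It follows that $f$ is level-smooth, with $\Lambda$ the sum of the two Lipschitz constants.

Along the ellipse, the ratio in (4) is $M/m=1+2/(2-\xi_1)$, which is not constant. Suppose that $H=\chi\circ f$ were convex and differentiable for some strictly increasing $\chi$. Differentiating along the normal from both sides would give $\chi'_+(0)M=\chi'_-(0)m=\|\nabla H\|>0$ at every point of the ellipse. Then $M/m$ would be constant, a contradiction. So no differentiable convex function has the same family of sublevel sets as $f$.

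## Conclusion

The adaptive Frank–Wolfe algorithm of [1] is guaranteed to minimize a convex function on all compact convex sets exactly when the level sets of the function have no corners. Doubling is the largest increase of $L_k$ for which this is true. Under a curvature bound on the level sets, the sublinear and linear rates of the smooth theory persist for nondifferentiable functions, and the adaptive parameters contribute only a squared logarithm.

Both nonsmooth test problems of [1] have corners, and on both the algorithm can fail from an open set of starting points. Two questions remain open here: whether $\ell^2$ in Theorem 4 can be reduced to $\ell$, and whether the Fermat–Torricelli–Steiner problem has an open set of failing starting points on a Euclidean ball.

## References

1. G. V. Aivazian, F. S. Stonyakin, D. A. Pasechnyuk, M. S. Alkousa, A. M. Raigorodskii. Adaptive variant of the Frank–Wolfe algorithm for convex optimization problems (in Russian). arXiv:2307.16059, 2023.
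2. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3, 1956.
3. G. Braun, A. Carderera, C. W. Combettes, H. Hassani, A. Karbasi, A. Mokhtari, S. Pokutta. Conditional gradient methods. arXiv:2211.14103.
4. Yu. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. *Math. Program.* 171, 2018.
5. H.-K. Xu. Convergence analysis of the Frank–Wolfe algorithm and its generalization in Banach spaces. arXiv preprint, 2017.
6. J. Peña. Affine invariant convergence rates of the conditional gradient method. arXiv:2112.06727.
7. M. Ito, Z. Lu, C. He. A parameter-free conditional gradient method for composite minimization under Hölder condition. *J. Mach. Learn. Res.* 24, 2023.
8. S. N. Ravi, M. D. Collins, V. Singh. A deterministic nonsmooth Frank Wolfe algorithm with coreset guarantees. arXiv:1708.06714.
9. S. H. Tadinada, S. Pokutta, A. Walther. Abs-smooth Frank–Wolfe method: primal-dual analysis, heavy ball momentum, and inexact oracles. arXiv:2605.19828.
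10. A. Silveti-Falls, C. Molinari, Z. Woodstock. Frank–Wolfe with Moreau envelope smoothing for nonsmooth nonconvex problems. arXiv:2606.00853.
11. Yu. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.* 152, 2015.
12. F. Pedregosa, G. Negiar, A. Askari, M. Jaggi. Linearly convergent Frank–Wolfe with backtracking line-search. *AISTATS*, 2020.
13. P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Programming Study* 3, 1975.
14. A. Asl, M. L. Overton. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw.* 35, 2020.
15. K. Scheinberg, Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867.
16. R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
17. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
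18. H. W. Kuhn. A note on Fermat's problem. *Math. Program.* 4, 1973.
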